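# General Probabilities of Causation with Covariates: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) involve several potential outcomes of one individual, so data usually confine them only to an interval. Shu, Lei, and Li bounded the multivalued probability of necessity and sufficiency (PNS) using covariates that are not descendants of the treatment. Their proof expands sums of counterfactual probabilities over several pages. A later proof of the covariate-free bounds, by Shu and Li, reaches the lower bound through a flow network. This paper proves the covariate theorem, in every dimension, in a few lines. The compound terms of its lower bound are probabilities of unions, and those of its upper bound are probabilities of set differences. Read this way, each entry follows from one Fréchet inequality, one inclusion, or one count. The same argument proves the three companion theorems. A separate construction, also free of flows, shows that the PNS bounds are attained.

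## Introduction

Pearl (1999) defined the probabilities of necessity, of sufficiency, and of both for a binary treatment and outcome. Tian and Pearl (2000) found the best bounds that experimental and observational data place on them. Kuroki and Cai (2011) and Mueller, Li, and Pearl (2022) narrowed these bounds by computing them within covariate strata and averaging.

For variables with more than two values, Li and Pearl (2024) gave recursive bounds, and Shu, Wang, and Li (2026) gave closed forms. Shu, Lei, and Li (2026) then carried stratification over to the closed forms. Their main theorem, Theorem 2 below, is the subject of this paper.

The existing proofs work with unobserved quantities that do not appear in the statement. Shu, Lei, and Li add and subtract sums of joint counterfactual probabilities. For the upper bounds indexed by $m$, they calculate the cases $m=1$ and $m=2$ and treat larger $m$ by analogy.

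The closest later work is Shu and Li (2026, Section 4), whose covariate-free argument can be applied in each stratum. Their proof of the upper bound is already short. For the lower bound, they apply a Fréchet inequality in each treatment group, optimize over the unknown table $P({y_j}_{x_j},x_\ell)$ by max-flow/min-cut, and evaluate two families of cuts. This also proves sharpness. Validity alone needs only the easy half of the flow theorem, but it still uses the table and the cut calculations.

To see why these can be avoided, consider a drug with three doses and a target response for each dose. Say that a patient *passes test $j$* if she would show the target response to dose $j$, **or** actually took dose $j$. The data determine the pass rate of each test. Now suppose that a patient took dose 1, showed its target response, and passes tests 2 and 3. She took neither dose 2 nor dose 3, so she has all three target responses. The Fréchet inequality for these three conditions is exactly the difficult entry of the lower bound.

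We build the proof on this observation. It has a precursor in Deja (2026, Lemma 1), who handles queries with a single counterfactual term by a Bonferroni inequality among the units that did not receive that treatment. Our count for the upper bound is a pointwise form of Proposition 8 and Corollary 9 of Shu and Li (2026), who also treat the four PoCs together. The final averaging over strata is the standard step cited above.

### Key Contributions

- We prove the PNS theorem of Shu, Lei, and Li at full strength, including the comparison with the covariate-free bounds. The proof has no auxiliary unknowns, no optimization, and no cases in $m$.
- We obtain their covariate theorems for PSub, PRep, and PN together, from the same events.
- We show that the PNS bounds are attained. Within a stratum this result is due to Shu and Li. We replace their flow argument by one rotation of a circle. The other proofs do not depend on this part.

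The mediator bounds of Shu, Lei, and Li are separate results under other assumptions and are not treated here.

## Preliminaries

Let the treatment $X$ and the outcome $Y$ of a structural causal model (SCM) take the values $x_1,\dots,x_n$ and $y_1,\dots,y_n$. Write $Y_x$ for the outcome when $X$ is set to $x$, and $y_x$ for the event $Y_x=y$. Every SCM satisfies *consistency* (Galles and Pearl 1998):

$$X=x\ \Longrightarrow\ Y_x=Y. \tag{1}$$

**Definition 1** (Multivalued PoCs; Li and Pearl 2024; Shu, Wang, and Li 2026). For $1\le k\le n$, and for $k<p\le n$ and $1\le q\le n$ where these indices occur,

$$
\begin{aligned}
\mathrm{PNS}(k)&=P({y_1}_{x_1},\dots,{y_k}_{x_k}),\\
\mathrm{PSub}(k,p)&=P({y_1}_{x_1},\dots,{y_k}_{x_k},x_p),\\
\mathrm{PRep}(k,q)&=P({y_1}_{x_1},\dots,{y_k}_{x_k},y_q),\\
\mathrm{PN}(k,p,q)&=P({y_1}_{x_1},\dots,{y_k}_{x_k},x_p,y_q).
\end{aligned}
$$

We use the inequality of Fréchet (1935), which is the union bound applied to the complements of events $H_1,\dots,H_r$:

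$$P(H_1\cap\dots\cap H_r)\ \ge\ \sum_{j=1}^r P(H_j)-r+1. \tag{2}$$

## Bounds with Causal Diagram

Theorems 2–5 are those of Shu, Lei, and Li (2026) and keep their numbers. All proofs are in the appendix.

### Non-descendant Covariates

Let $Z$ be a set of discrete variables, none of which descends from $X$ in the causal diagram. Setting $X$ then leaves $Z$ unchanged, so experiments can measure $P(y_x\mid z)$. Sums over $z$ run over the values with $P(z)>0$. For such a value and $1\le j\le k$, abbreviate

$$
\begin{aligned}
a_j&=P({y_j}_{x_j}\mid z),\\
u_j&=P({y_j}_{x_j}\mid z)+P(x_j\mid z)-P(x_j,y_j\mid z),\\
d_j&=P({y_j}_{x_j}\mid z)-P(x_j,y_j\mid z).
\end{aligned}
$$

**Theorem 2.** *We have*

$$\sum_z L(z)P(z)\ \le\ \mathrm{PNS}(k)\ \le\ \sum_z U(z)P(z),$$

*where*

$$
L(z)=\max\left\{
\begin{array}{l}
0,\\[1mm]
\sum_{j\le k}a_j-k+1,\\[1mm]
P(x_i,y_i\mid z)+\sum_{j\le k,\,j\ne i}u_j-k+1\quad(1\le i\le k)
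\end{array}\right\},
$$

$$
U(z)=\min\left\{
\begin{array}{l}
\sum_{j\le k}P(x_j,y_j\mid z)+\sum_{j>k}P(x_j\mid z),\\[1mm]
a_j\quad(1\le j\le k),\\[1mm]
\frac1m\sum_{j=0}^m d_{t_j}\quad(1\le m<k,\ \ 1\le t_0<\dots<t_m\le k)
\end{array}\right\}.
$$

*This interval lies inside the one given by the same formulas without $Z$.*

The original statement leaves implicit that the $t_j$ are distinct, and its proof assumes it. As Shu and Li (2026) note, repeated indices would make the bound false. For instance, if $X\equiv x_1$ and $Y_{x_j}\equiv y_j$ for all $j$, then $d_1+d_1=0$ while $\mathrm{PNS}(k)=1$.

**Theorem 3.** *For $p>k$,*

$$
\begin{aligned}
\mathrm{PSub}(k,p)&\ge\sum_z\max\Big\{0,\ P(x_p\mid z)+\sum_{j\le k}u_j-k\Big\}P(z),\\
\mathrm{PSub}(k,p)&\le\sum_z\min\big\{P(x_p\mid z),\,d_1,\dots,d_k\big\}P(z).
\end{aligned}
$$

**Theorem 4.** *With $r_q=P(x_q,y_q\mid z)+\sum_{j>k,\,j\ne q}P(x_j,y_q\mid z)$,*

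$$
\mathrm{PRep}(k,q)\ge\sum_z\max\left\{
\begin{array}{l}
0,\\[1mm]
r_q+\sum_{j\le k}u_j-k,\\[1mm]
P(x_q,y_q\mid z)+\sum_{j\le k,\,j\ne q}u_j-k+1\quad(\text{if }q\le k)
\end{array}\right\}P(z),
$$

$$
\mathrm{PRep}(k,q)\le\sum_z\min\left\{
\begin{array}{l}
a_q\quad(\text{if }q\le k),\\
r_q,\\
d_j\quad(j\le k,\ j\ne q)
\end{array}\right\}P(z).
$$

**Theorem 5.** *For $p>k$,*

$$
\begin{aligned}
\mathrm{PN}(k,p,q)&\ge\sum_z\max\Big\{0,\ P(x_p,y_q\mid z)+\sum_{j\le k}u_j-k\Big\}P(z),\\
\mathrm{PN}(k,p,q)&\le\sum_z\min\big\{P(x_p,y_q\mid z),\,d_1,\dots,d_k\big\}P(z).
\end{aligned}
$$

These three intervals also lie inside their covariate-free versions. If $Z$ satisfies the back-door criterion and $P(x_j\mid z)>0$, then $a_j=P(y_j\mid x_j,z)$ (Pearl 1995). In that case observational data suffice for all four theorems.

### Sharpness

Theorem 2 asserts only that its bounds are valid. The following supplement is the stratified form of the attainment result in Shu and Li (2026, Theorem 7).

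**Proposition 6.** *In the setting of Theorem 2, each of the two bounds equals $\mathrm{PNS}(k)$ in some SCM that has the same distributions $P(x,y,z)$ and $P(y_x\mid z)$ and in which $Z$ contains no descendant of $X$.*

The attaining model may have a hidden common cause of $X$ and $Y$. We make no sharpness claim for diagrams that impose further restrictions.

## Examples

### Three Doses and Two Strata

Take $n=k=3$ and two equally likely strata, with the following synthetic data. Each cell lists the values for $j=1,2,3$.

| | $z_1$ | $z_2$ |
|---|---|---|
| $P(x_j\mid z)$ | 0.8, 0.1, 0.1 | 0.4, 0.3, 0.3 |
| $P(x_j,y_j\mid z)$ | 0.8, 0, 0 | 0.3, 0.3, 0.3 |
| $a_j$ | 0.9, 0.7, 0.7 | 0.4, 0.4, 0.4 |
| $u_j$ | 0.9, 0.8, 0.8 | 0.5, 0.4, 0.4 |
| $d_j$ | 0.1, 0.7, 0.7 | 0.1, 0.1, 0.1 |

In $z_1$, 80% of the patients took dose 1 and showed its target response. Tests 2 and 3 of the Introduction each exclude at most 20% of the stratum. At least 40% therefore have all three target responses, and indeed $L(z_1)=0.4$.

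In $z_2$, for each dose, 10% of the patients did not take it but would have shown its target response. A patient with all three target responses belongs to two of these three groups. Such patients make up at most 15% of the stratum, and indeed $U(z_2)=0.15$.

With $U(z_1)=0.7$ and $L(z_2)=0$, Theorem 2 gives $0.2\le\mathrm{PNS}(3)\le0.425$. The pooled data give only $0\le\mathrm{PNS}(3)\le0.45$.

## Conclusion

The covariate bounds for multivalued PoCs rest on consistency and on the fact that an individual receives only one treatment. Once $u_j$ is read as the probability of a union and $d_j$ as that of a difference, every entry can be checked in the form in which it is stated.

## Technical Appendix

### Theorem Proofs

#### Proof of Theorem 2

Fix $z$, write $P_z=P(\,\cdot\mid z)$, and put

$$A_j=\{Y_{x_j}=y_j\},\qquad T_j=\{X=x_j\},\qquad E=A_1\cap\dots\cap A_k.$$

By (1), $A_j\cap T_j=\{X=x_j,\,Y=y_j\}$. Hence

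$$u_j=P_z(A_j\cup T_j),\qquad d_j=P_z(A_j\setminus T_j). \tag{3}$$

*Lower bound.* The entry $0$ is trivial, and the second entry is (2) for $A_1,\dots,A_k$. The third is (2) for the $k$ events on the left of

$$(A_i\cap T_i)\ \cap\bigcap_{j\le k,\ j\ne i}(A_j\cup T_j)\ =\ E\cap T_i\ \subseteq\ E. \tag{4}$$

The equality holds because $T_i$ is disjoint from every other $T_j$.

*Upper bound.* The first two entries are the probabilities of $\bigcup_{j\le k}(A_j\cap T_j)\cup\bigcup_{j>k}T_j$ and of $A_j$. Both events contain $E$. For the third, a point of $E$ lies in all of $A_{t_0},\dots,A_{t_m}$ and in at most one of $T_{t_0},\dots,T_{t_m}$. Thus

$$m\,\mathbf 1_E\ \le\ \sum_{j=0}^m\mathbf 1_{A_{t_j}\setminus T_{t_j}},$$

and taking expectations gives $mP_z(E)\le\sum_{j=0}^m d_{t_j}$.

*Averaging.* Multiply $L(z)\le P_z(E)\le U(z)$ by $P(z)$ and sum over $z$ to obtain the bounds. Each entry averages to the same entry without $Z$, by the law of total probability. So the average of $L(z)$ is at least every covariate-free lower entry, and the average of $U(z)$ is at most every covariate-free upper entry. ∎

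#### Proof of Theorems 3–5

Keep the notation above and define an event $B$ as follows.

| Quantity | $B$ | $P_z(B)$ |
|---|---|---|
| PSub | $T_p$ | $P(x_p\mid z)$ |
| PRep | $\{Y=y_q\}\cap\big(T_q\cup\bigcup_{j>k}T_j\big)$ | $r_q$ |
| PN | $\{Y=y_q\}\cap T_p$ | $P(x_p,y_q\mid z)$ |

In each case the target event is $E\cap B$. For PRep this uses (1): on $E\cap T_j$ with $j\le k$ we have $Y=y_j$, so $Y=y_q$ forces $j=q$.

For $j\le k$, the set $B\cap T_j$ is empty, except for PRep with $j=q$, where it equals $A_q\cap T_q$. In all cases it lies in $A_j$, so

$$B\cap\bigcap_{j\le k}(A_j\cup T_j)=E\cap B.$$

Now (2) and (3) give the lower entry $P_z(B)+\sum_{j\le k}u_j-k$. The target lies in $B$, and it lies in $A_j\setminus T_j$ whenever $B\cap T_j$ is empty. This gives the upper entries $P_z(B)$ and $d_j$.

For PRep with $q\le k$, we also have $E\cap T_q\subseteq E\cap B\subseteq A_q$. The first inclusion, with (2) applied to (4) for $i=q$, gives the remaining lower entry. The second gives the upper entry $a_q$. Average over $z$ as before. ∎

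#### Proof of Proposition 6

Fix $z$, and realize the conditional law of $(X,Y_{x_1},\dots,Y_{x_n})$ by step functions on $[0,1)$ with Lebesgue measure. All sets chosen below can be finite unions of intervals.

Rearranging the values of $Y_{x_j}$ outside $T_j$, while keeping their masses, changes neither $(X,Y)$ nor the law of $Y_{x_j}$. So, separately for each $j\le k$, we may make $F_j=(A_j\cup T_j)^c$ any subset of $T_j^c$ of measure $f_j=1-u_j$. Equivalently, we may make $A_j\setminus T_j$ any subset of $T_j^c$ of measure $d_j$.

Put $B_j=A_j\cap T_j$ for $j\le k$ and $B_j=T_j$ for $j>k$, and let $b_j=P_z(B_j)$. Rearrangement leaves these sets fixed, and

$$E=\bigcup_{i\le n}B_i\ \setminus\ \bigcup_{j\le k}F_j .$$

*Lower bound.* Set $f_j=0$ for $j>k$. Let $\beta_j=b_1+\dots+b_j$ and $\varphi_j=f_1+\dots+f_j$, with $\beta_0=\varphi_0=0$. The entries of $L(z)$ are $0$, $\beta_n-\varphi_n$, and $b_i+f_i-\varphi_n$ for $i\le k$. Since $b_i+f_i\le\beta_n$ for $i>k$,

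$$c:=L(z)+\varphi_n=\max\{\varphi_n,\ \beta_n,\ b_1+f_1,\dots,b_n+f_n\}.$$

This is the optimal finish time of a two-machine open shop (Gonzalez and Sahni 1976). We need a circular form of their result, which we prove directly. If $c=0$, then $P_z(E)=0=L(z)$, so assume $c>0$. For all $1\le i,j\le n$,

$$(\beta_i-\beta_{j-1})+(\varphi_j-\varphi_{i-1})\le c,$$

because the left side equals $b_i+f_i$ if $i=j$, is at most $\beta_n$ if $i>j$, and is at most $\varphi_n$ if $i<j$. Hence $s=\max_i(\beta_i-\varphi_{i-1})$ satisfies

$$\beta_j\le s+\varphi_{j-1}\le s+\varphi_j\le c+\beta_{j-1}\qquad(1\le j\le n). \tag{5}$$

On the circle $\mathbb R/c\mathbb Z$, the arcs $I_j=[\beta_{j-1},\beta_j)$ are pairwise disjoint, and so are the arcs $J_j=[s+\varphi_{j-1},s+\varphi_j)$. By (5), $J_j$ misses $I_j$.

Identify each $B_i$ with $I_i$, preserving measure. The part of $\bigcup_iB_i$ covered by $J_j$ lies outside $T_j$ and has measure at most $f_j$, so we may choose $F_j$ to contain it. Then $E$ misses every $J_j$, and $P_z(E)\le c-\varphi_n=L(z)$.

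*Upper bound.* Here we follow Shu and Li (2026, Lemmas 10 and 11). Write $U=U(z)$. Put $\ell_j=\max\{0,U-d_j\}$ for $j\le k$ and $\ell_j=0$ for $j>k$. Then

$$\ell_j\le b_j,\qquad \sum_j\ell_j\le U,\qquad U\le\sum_jb_j.$$

The first inequality follows from $U\le a_j=b_j+d_j$ for $j\le k$. The second is immediate if at most one $\ell_j$ is positive. Otherwise it follows from the third entry of $U(z)$, taken over the indices with $\ell_j>0$. The last comes from the first entry of $U(z)$.

We can therefore choose $e_j\in[\ell_j,b_j]$ with sum $U$, and a set $K\subseteq\bigcup_jB_j$ with $P_z(K\cap B_j)=e_j$. For $j\le k$, the set $K\setminus T_j$ has measure $U-e_j\le d_j$, so we may choose $A_j\setminus T_j$ to contain it. Also $K\cap T_j\subseteq B_j\subseteq A_j$. Thus $K\subseteq E$ and $P_z(E)\ge U$.

*Assembling the strata.* By the stratum bounds proved for Theorem 2, both constructions give equality. Carry out one of them in every stratum, obtaining functions $X^z$ and $Y_x^z$ on $[0,1)$. Draw $Z$ from $P(z)$ and an independent uniform variable $W$, and set $X=X^Z(W)$ and $Y=Y_X^Z(W)$. This SCM has the given distributions, $Z$ contains no descendant of $X$, and $\mathrm{PNS}(k)$ equals the chosen bound. ∎
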